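# A Short Proof of the Accuracy of Differentially Private Bayesian Network Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

PrivBayes generates differentially private synthetic data by adding Laplace noise to the marginal tables of a Bayesian network. For $n$ Boolean records with $d$ attributes and a network of degree $k$, Li, Wang and Cheng (2023) bounded its total variation (TV) error by $12d^2 2^{2k}(k+1)\log(2d/\delta)/(n\epsilon)$, with probability at least $1-\delta$. We give a self-contained proof consisting of a union bound and three displayed inequalities. It bounds the synthetic probability of each record from below and then counts table cells. The resulting bound is smaller by a factor of at least $3\cdot 2^k$, and their $L^2$ guarantee follows from the same argument. An example shows that the bound is tight for this algorithm up to the logarithmic factor.

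## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits what a data release can reveal about an individual. Synthetic data are a convenient form of release, because they can be analyzed repeatedly at no further privacy cost. Many successful generators for tabular data work with noisy low-dimensional marginals (McKenna et al., 2021). PrivBayes (Zhang et al., 2017) turns these marginals into conditional distributions and multiplies them along a Bayesian network.

The main theorem of Li, Wang and Cheng (2023, Theorem 4.1) states that, for networks of bounded degree, the TV error of PrivBayes is polynomial in the dimension. A proof faces two obstacles. A noisy conditional distribution can be very inaccurate when the conditioning event is rare, and an error in one attribute propagates to its descendants.

**Our contributions.** We give a simpler proof of this theorem. If all noise values are at most $M$ in absolute value, then every record $x$ in the data satisfies

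$$
\frac{\widehat P(x)}{P(x)}\ \ge\ 1-\sum_{i=1}^d\frac{M}{P_i(x)} .
$$

Here $P$ and $\widehat P$ are the raw and synthetic distributions, and $P_i(x)$ is the raw mass of the cell containing $x$ in the $i$-th table. The mean of $1/P_i$ under $P$ is the number of nonempty cells of that table, and the theorem follows. The complete proof is in Section 6.1. As by-products, we recover the $L^2$ theorem of Li et al. and extend the guarantee to data that do not factorize over the network.

### 1.1 Related Works and Comparisons

The only earlier proof of the theorem that we know is that of Li et al. (2023). They estimate the effect of normalizing a table (their Lemma 6.1), prove a two-sided perturbation bound for ratios (Lemma 6.2), and combine the two (Lemma 6.3). They then telescope $\widehat P-P$ through products of raw and noisy conditionals, and eliminate variables by backward induction (Appendix A.3). Their $L^2$ theorem takes two more lemmas and a second telescoping argument (Appendix B). In our proof the normalizing constant is never estimated, and the ratio lemma is replaced by the monotonicity of $a/(a+b)$. There are no intermediate distributions, couplings or variable eliminations.

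Daskalakis and Pan (2017) stated a subadditivity inequality for the TV distance between Bayesian networks, and Ding et al. (2021) proved it by induction over the nodes. It involves the actual marginals of both networks. The noisy tables of PrivBayes are in general not the marginals of its output, so the inequality does not apply directly. Adapting its proof leads back to a node-by-node decomposition together with a perturbation estimate for conditionals. With careful estimates that route can also improve the dependence on $k$; our purpose is to dispense with it. More recently, Asiaee et al. (2026) related marginal error to joint error for tree-structured private synthesis.

The elementary tools we use are known. Bounding TV distance by averaging a one-sided bound on a likelihood ratio is the idea behind the H-coefficient technique in cryptography (Patarin, 2008), in particular the expectation method of Hoang and Tessaro (2016). Factorwise lower bounds on probabilities are used to approximate TV distance by Feng et al. (2023) for product distributions and by Bhattacharyya et al. (2024) for Bayesian networks. Our observation is that, for noisy marginal tables, the relative loss in each factor is at most $M/P_i(x)$, whose mean is computed by counting cells. Our accuracy proofs assume no result from these papers.

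## 2 Differential Privacy

Two datasets of size $n$ are adjacent if one is obtained from the other by replacing a record.

**Definition 2.1.** A randomized algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(D)\in S]\le e^{\epsilon}\Pr[\mathcal A(D')\in S]$ for all adjacent $D,D'$ and all measurable $S$.

The Laplace distribution $\mathrm{Lap}(\lambda)$ has density $e^{-|v|/\lambda}/(2\lambda)$, so $\Pr[|v|>t]=e^{-t/\lambda}$ for $t\ge0$. Adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to the coordinates of a statistic with $L^1$ sensitivity $\Delta$ gives an $\epsilon$-DP algorithm (Dwork et al., 2006).

## 3 Marginal-based Data Synthesis Algorithms

We use the setting of Li et al. (2023). Let $P$ be the empirical distribution of $n$ records in $\{0,1\}^d$, and write $t_+=\max\{t,0\}$.

### 3.1 Bayesian Networks and Marginal Tables

A network of degree at most $k$ is given by parent sets $\Pi_i\subseteq\{1,\dots,i-1\}$ with $|\Pi_i|\le k$. It is fixed before the noise is drawn.

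The $i$-th *table* partitions $\{0,1\}^d$ into *cells* according to the value of $(x_i,x_{\Pi_i})$, and lists the mass of each cell under $P$. We write

$$
P_i(x)=P(x_i,x_{\Pi_i})
$$

for the mass of the cell containing $x$. Together, the $d$ tables have at most $N:=d2^{k+1}$ cells.

### 3.2 PrivBayes

**Noise addition and post-processing.** Every cell receives independent $\mathrm{Lap}(\lambda)$ noise, where $\lambda=d/(n\epsilon)$. Each table is then repaired in one of two ways.

*Normalization.* Each entry is replaced by its positive part, and the table is divided by its sum.

*$L^2$-projection.* The table is replaced by the nearest probability vector in Euclidean distance.

**Generating synthetic data.** The conditional $\widehat P(x_i\mid x_{\Pi_i})$ is the repaired entry at $(x_i,x_{\Pi_i})$ divided by the sum of the two repaired entries with parent value $x_{\Pi_i}$. If a division by zero occurs, a fixed default distribution on $\{0,1\}$ is used. Our results hold for every choice of default. Sampling $x_1,\dots,x_d$ in order produces the probability distribution

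$$
\widehat P(x)=\prod_{i=1}^d\widehat P(x_i\mid x_{\Pi_i}).
$$

## 4 Accuracy of PrivBayes

### 4.1 Statistical Distances

As in the proof of Li et al., the TV distance carries no factor $1/2$. Since $P$ and $\widehat P$ both have total mass one,

$$
\|\widehat P-P\|_{\mathrm{TV}}:=\sum_x|\widehat P(x)-P(x)|=2\sum_{x:\,P(x)>0}\big(P(x)-\widehat P(x)\big)_+ .
$$

The $L^2$ distance is the Euclidean distance between the mass functions. We make the same structural assumption as they do.

**Assumption 4.1.** The raw distribution factorizes over the network: $P(x)=\prod_{i=1}^d P(x_i\mid x_{\Pi_i})$.

**Theorem 4.1.** *Let Assumption 4.1 hold, and let $\widehat P$ be the output of PrivBayes with normalization. For all $n\ge1$, $\epsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|\widehat P-P\|_{\mathrm{TV}}\le\frac{4d^2 2^k}{n\epsilon}\log\frac{d2^{k+1}}{\delta}.
$$

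*Proof.* See Section 6.1. ∎

**Theorem 4.2.** *Under the same hypotheses, the output of PrivBayes with $L^2$-projection satisfies, with probability at least $1-\delta$,*

$$
\|\widehat P-P\|_{L^2}\le\|\widehat P-P\|_{\mathrm{TV}}\le\frac{8d^2 2^k}{n\epsilon}\log\frac{d2^{k+1}}{\delta}.
$$

*Proof.* See Section 6.2. ∎

**Discussion.** We have $\log(d2^{k+1}/\delta)\le(k+1)\log(2d/\delta)$. Hence these results imply Theorems 4.1 and 4.2 of Li et al., whose TV and $L^2$ bounds are respectively

$$
\frac{12d^2 2^{2k}(k+1)}{n\epsilon}\log\frac{2d}{\delta}
\qquad\text{and}\qquad
\frac{12d^2 2^{k}(k+1)}{n\epsilon}\log\frac{2d}{\delta}.
$$

We have kept their noise scale so that the statements are directly comparable. When a record is replaced, a table has $L^1$ sensitivity $2/n$, so the standard calibration for $\epsilon$-DP is $\lambda=2d/(n\epsilon)$. Our proofs work for every $\lambda$, and this choice doubles our bounds. Both bounds of Li et al. still follow. For the second, use $\|w\|_2\le\|w\|_1/\sqrt2$ for vectors with zero sum, together with $16/\sqrt2<12$.

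### 4.2 General Raw Data

An empirical distribution seldom factorizes exactly. Let $P_G(x)=\prod_i P(x_i\mid x_{\Pi_i})$ be the network fitted without noise, with arbitrary conditional distributions at parent values of mass zero.

**Theorem 4.3.** *Without Assumption 4.1, Theorems 4.1 and 4.2 hold with $\|P_G-P\|_{\mathrm{TV}}$ added to their right-hand sides.*

*Proof.* See Section 6.3. ∎

## 5 Lower Bound

The next result shows that the short argument loses little. It concerns PrivBayes itself, whereas the lower bound of Li et al. concerns all private generators. It is not used in the proofs of the upper bounds.

**Theorem 5.1.** *Suppose that $k<d$, that $2^k$ divides $n$, and that $n\epsilon\ge d2^k$. There are a dataset and a network of degree $k$ satisfying Assumption 4.1 for which PrivBayes with normalization has*

$$
\mathbb E\|\widehat P-P\|_{\mathrm{TV}}\ge 2-2\exp\left(-\frac{d(d-k)2^k}{8e\,n\epsilon}\right).
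$$

*Proof.* See Section 6.4. ∎

**Discussion and comparison.** For $k\le d/2$, the right-hand side has order $\min\{1,d^22^k/(n\epsilon)\}$. In this range, Theorem 4.1 and the trivial bound $2$ therefore give the correct rate up to the logarithmic factor.

## 6 Proofs of the Technical Results

### 6.1 Proof of Theorem 4.1

Put $M=\lambda\log(N/\delta)$. Each noise value exceeds $M$ in absolute value with probability $\delta/N$. By a union bound, with probability at least $1-\delta$ all of them lie in $[-M,M]$. The rest of the proof is deterministic and uses nothing else about the noise.

Fix $x$ with $P(x)>0$ and an index $i$. Let $a=P_i(x)>0$, and let $b$ be the mass of the cell of table $i$ obtained by flipping $x_i$. After adding noise and taking positive parts, these entries become $a'\ge a-M$ and $b'\in[0,b+M]$. The normalizing constant cancels in the conditional, so for $a>M$ monotonicity gives

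$$
\widehat P(x_i\mid x_{\Pi_i})=\frac{a'}{a'+b'}\ \ge\ \frac{a-M}{(a-M)+(b+M)}
=P(x_i\mid x_{\Pi_i})\left(1-\frac{M}{P_i(x)}\right)_+ . \tag{1}
$$

For $a\le M$ the last expression is zero, so it is again a lower bound on $\widehat P(x_i\mid x_{\Pi_i})$.

For $t_i\ge0$ we have $\prod_i(1-t_i)_+\ge1-\sum_i t_i$, by the union bound for independent events of probabilities $\min\{t_i,1\}$. Multiplying (1) over $i$ and using Assumption 4.1 therefore gives

$$
\widehat P(x)\ \ge\ P(x)\left(1-\sum_{i=1}^d\frac{M}{P_i(x)}\right). \tag{2}
$$

Within each cell of table $i$ that has positive mass, the numbers $P(x)/P_i(x)$ sum to one. There are at most $N$ cells in all, so (2) yields

$$
\|\widehat P-P\|_{\mathrm{TV}}
=2\sum_{x:\,P(x)>0}\big(P(x)-\widehat P(x)\big)_+
\le 2M\sum_{i=1}^d\ \sum_{x:\,P(x)>0}\frac{P(x)}{P_i(x)}
\le 2MN. \tag{3}
$$

With $N=d2^{k+1}$ and $\lambda=d/(n\epsilon)$, this is the claimed bound. ∎

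### 6.2 Proof of Theorem 4.2

Work on the same event as above. We use the standard thresholding form of projection onto the simplex (see, e.g., Duchi et al., 2008), and include its verification.

Let $(a_j)$ be a raw table, with noise $|v_j|\le M$. The continuous function $t\mapsto\sum_j(a_j+v_j-t)_+$ is at least $1$ at $t=-M$ and at most $1$ at $t=M$. Hence, for some $\tau\in[-M,M]$, the numbers

$$
q_j=(a_j+v_j-\tau)_+
$$

form a probability vector. Coordinate by coordinate, $q$ minimizes $\sum_j(z_j-a_j-v_j)^2+2\tau\sum_j z_j$ over $z\ge0$. The second term is constant on the simplex, so $q$ is the $L^2$-projection of the noisy table.

Thus projection returns exactly what normalization would return with the noise values $v_j-\tau\in[-2M,2M]$. This holds in each table, so (3) applies with $2M$ in place of $M$. It gives $\|\widehat P-P\|_{L^2}\le\|\widehat P-P\|_{\mathrm{TV}}\le4MN$. ∎

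### 6.3 Proof of Theorem 4.3

Inequality (1) does not use Assumption 4.1. For $P(x)>0$, multiplying it over $i$ gives $\widehat P(x)\ge r(x)P_G(x)$, where $r(x)=\prod_i(1-M/P_i(x))_+\in[0,1]$. On the support of $P$ we therefore have

$$
P-\widehat P\ \le\ r\,(P-P_G)+(1-r)P\ \le\ (P-P_G)_++M\sum_{i=1}^d\frac{P}{P_i}.
$$

Summing as in (3) gives $\|\widehat P-P\|_{\mathrm{TV}}\le\|P_G-P\|_{\mathrm{TV}}+2MN$. For projection, replace $M$ by $2M$ as in Section 6.2. ∎

### 6.4 Proof of Theorem 5.1

Let $P$ be uniform on $S=\{0,1\}^k\times\{0\}^{d-k}$. Take $\Pi_i=\varnothing$ for $i\le k$ and $\Pi_i=\{1,\dots,k\}$ for $i>k$. Then Assumption 4.1 holds.

Fix $i>k$ and a parent value $u\in\{0,1\}^k$. The cells $(1,u)$ and $(0,u)$ have masses $0$ and $2^{-k}$. With probability $1/(4e)$, the first receives noise at least $\lambda$ and the second receives nonpositive noise. On that event, since $\lambda\le2^{-k}$,

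$$
\widehat P(x_i=1\mid u)\ge\frac{\lambda}{\lambda+2^{-k}}\ge\frac{2^k\lambda}{2}.
$$

Hence $\mathbb E\,\widehat P(x_i=0\mid u)\le1-2^k\lambda/(8e)$. Different tables receive independent noise, so

$$
\mathbb E\,\widehat P(S)=\sum_u\mathbb E\,\widehat P(u)\prod_{i>k}\mathbb E\,\widehat P(x_i=0\mid u)
\le\exp\left(-\frac{(d-k)2^k\lambda}{8e}\right),
$$

where $\widehat P(u)$ is the synthetic probability that the first $k$ coordinates equal $u$. The claim follows from $\|\widehat P-P\|_{\mathrm{TV}}\ge2(1-\widehat P(S))$. ∎

## 7 Discussions and Future Topics

The proof tracks only the mass lost by the raw records, so it never has to follow an error through the network. Acyclicity is needed only to make $\widehat P$ a probability distribution. Rare cells cause no difficulty: a cell of mass $a$ costs its records at most a fraction $M/a$ of their mass, hence at most $M$ in total.

Theorem 5.1 shows that improving on the rate $d^22^k/(n\epsilon)$ requires changing the algorithm. It would be interesting to find an equally short analysis for generators that fit all the noisy marginals jointly.

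## References

A. Asiaee, C. Yan, Z. B. Abrams and B. A. Malin. PRISM: Differentially private synthetic data with structure-aware budget allocation for prediction. arXiv:2602.10228, 2026.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan and N. V. Vinodchandran. Total variation distance meets probabilistic inference. *ICML*, 2024. arXiv:2309.09134.

C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017. arXiv:1612.03164.

M. Ding, C. Daskalakis and S. Feizi. GANs with conditional independence graphs: On subadditivity of probability divergences. *AISTATS*, 2021. arXiv:2003.00652.

J. Duchi, S. Shalev-Shwartz, Y. Singer and T. Chandra. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. *ICML*, 2008.

C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

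W. Feng, H. Guo, M. Jerrum and J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS*, 2, 2023.

V. T. Hoang and S. Tessaro. Key-alternating ciphers and key-length extension: Exact bounds and multi-user security. *CRYPTO*, 2016.

X. Li, C. Wang and G. Cheng. Statistical theory of differentially private marginal-based data synthesis algorithms. *ICLR*, 2023. arXiv:2301.08844.

R. McKenna, G. Miklau and D. Sheldon. Winning the NIST contest: A scalable and general approach to differentially private synthetic data. *Journal of Privacy and Confidentiality*, 11(3), 2021.

J. Patarin. The "coefficients H" technique. *Selected Areas in Cryptography*, 2008.

J. Zhang, G. Cormode, C. M. Procopiuc, D. Srivastava and X. Xiao. PrivBayes: Private data release via Bayesian networks. *ACM Transactions on Database Systems*, 42(4), 2017.
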